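\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal exercise of American options under\\ non-degenerate continuous Gauss--Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the American put on a linear functional of a Gauss--Markov process in $\R^d$. The process is continuous, with invertible transition matrices and non-degenerate transition laws, and need not be a semimartingale. For any continuous positive discount factor, we prove an early-exercise premium formula and show that the exercise region is the only Borel solution of a fixed-point equation. For Ornstein--Uhlenbeck processes with integrable coefficients and discount rate of arbitrary sign, and with noise of full rank almost everywhere, we prove more. Value matching on the boundary, together with an inequality at the dates where the candidate region has zero volume, determines the exercise region among all closed sets on which the exercise payoff and the premium rate are non-negative. In dimension one, if the slope plus the discount rate is non-negative, any continuous solution of the Volterra equation that does not exceed the strike is the exercise boundary. This last statement fails for continuous drifts of bounded variation.
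\end{abstract}

\section{Introduction}

The price of an American put is the price of a European put plus a premium that accrues while the asset is in the exercise region. For the geometric Brownian motion, this decomposition is due to Kim (1990), Jacka (1991), and Carr et al.\ (1992). Evaluating it on the exercise boundary gives a non-linear Volterra equation, and Peskir (2005) proved that this equation determines the boundary.

Spreads, commodity prices, and interest rates call for mean-reverting models with time-dependent parameters. Carr and Itkin (2021) studied such models with heat-equation methods. Azze, D'Auria, and Garc\'ia-Portugu\'es (2022), the work closest to this paper, considered
\[
\rmd X_t=\theta(t)(\alpha(t)-X_t)\,\rmd t+\rmd W_t
\]
with $\theta,\alpha\in C^1$, $\theta>0$, and a constant discount rate $\lambda\ge0$. Their Theorem 1 gives the premium formula and the Volterra equation, with uniqueness among continuous curves of bounded variation below the strike. Their proof derives smooth fit from the local Lipschitz continuity of the boundary, and this step uses the smoothness and the sign of the coefficients.

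Later work has gone in several directions. Azze et al.\ (2025) treated Gauss--Markov bridges with smooth coefficients, and De Angelis and Lamberton (2024) gave conditions for a stopping boundary to be $C^1$. Itkin and Kitapbayev (2025) considered rates that change sign, for which there can be two boundaries that appear and disappear. They derived the corresponding integral equations from smooth fit and a change-of-variable formula for continuous curves of bounded variation. In several dimensions, Klimsiak and Rozkosz (2016) had proved the premium formula in the Black--Scholes model. Christensen and Salminen (2013) had obtained uniqueness from value matching in a perpetual problem, among convex, south-west connected sets. General decompositions for semimartingale rewards are in Jacka (1993) and Rutkowski (1994).

We extend the theorem of Azze et al.\ (2022) without using any regularity of the boundary. There are three results.
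\begin{itemize}
\item Theorem \ref{th:GM} gives the value formula and a uniquely solvable fixed-point equation for the exercise region. It holds in any dimension, for the non-degenerate Gauss--Markov processes in assumption (GM) below. The mean, the covariance, and the discount factor need only be continuous. The drift, which may not exist, is replaced by the decay of the best reward available along the forward curve.
\item Theorem \ref{th:OU} concerns Ornstein--Uhlenbeck (OU) processes in any dimension, with integrable coefficients of any sign and noise of full rank almost everywhere. It characterizes the exercise region by value matching on its boundary and an inequality at the dates where it has zero volume. Candidates must be closed and obey two natural sign conditions. They need not be connected, convex, or bounded by graphs.
\item Theorem \ref{th:1d} returns to the scalar Volterra equation, with integrable coefficients and $\theta+\lambda\ge0$. Any continuous solution that does not exceed the strike is the exercise boundary. Proposition \ref{pr:counter} shows that this is false if the integrated drift is only continuous and of bounded variation.
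\end{itemize}

Two facts carry the proofs. An energy estimate, valid because the value function is convex in space and superharmonic, takes the place of smooth fit. For uniqueness, we show that value matching forces a candidate value function to be convex.

We use several earlier ideas. Lowther (2008) developed a calculus for functions that are convex in space and monotone in time. The fixed-point equation in Theorem \ref{th:GM} is an integral analogue of the semilinear Black--Scholes equation studied by Benth et al.\ (2003). Comparing a function with its convex envelope is the method of Alvarez et al.\ (1997), and we combine it with a generic tilt in the spirit of the Alexandrov maximum principle. The first step in the proof of Theorem \ref{th:OU} follows Peskir (2005). The counterexample uses first-passage identities as in Peskir (2002), whose link with optimal stopping was studied by Ekstr\"om and Janson (2016).

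Section \ref{sec:form} introduces the model. Section \ref{sec:reg} proves the properties on which the main theorems of Section \ref{sec:main} rest. Section \ref{sec:ex} gives two examples, and Section \ref{sec:end} discusses what remains open.

\section{Formulation of the problem}\label{sec:form}

Fix a maturity $T>0$, a strike $A\in\R$, and weights $w\in\R^d\setminus\{0\}$. The price of the put is
\[
\mathsf V(t,x)=\sup_{t\le\tau\le T}\E\Big[\frac{\rho(\tau)}{\rho(t)}(A-w\cdot X_\tau)^+\,\Big|\,X_t=x\Big],
\]
where $\tau$ runs over stopping times and $\rho$ is a deterministic discount factor. Changing $(A,w)$ to $(-A,-w)$ gives the call. The following assumption is in force throughout.

\begin{description}
\item[(GM)] $X_t=m(t)+F(t)Y_t$, where $Y$ is a continuous process in $\R^d$ with independent centered Gaussian increments. The covariance $Q(u)-Q(t)$ of $Y_u-Y_t$ is positive definite for $t<u$, and $Q(0)=0$. The functions $m,F,Q,\rho$ are continuous on $[0,T]$, each matrix $F(t)$ is invertible, and $\rho>0$.
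\end{description}
This allows degenerate noise, as for the pair formed by an OU process and its time integral. Some results need a stronger assumption.
\begin{description}
\item[(OU)] $\rmd X_t=(\beta(t)-\theta(t)X_t)\,\rmd t+\sigma(t)\,\rmd W_t$ and $\rho(t)=\exp(-\int_0^t\lambda)$. The vector $\beta$, the matrices $\theta$ and $\sigma\sigma^\top$, and the scalar $\lambda$ are integrable on $[0,T]$, and $\sigma\sigma^\top$ is positive definite almost everywhere.
\end{description}
To see that (OU) implies (GM), solve $F'=-\theta F$ with $F(0)=I$ and $m'=\beta-\theta m$ with $m(0)=0$. Then $\rmd Y=F^{-1}\sigma\,\rmd W$.

We work in the variable $y$ given by $x=m(t)+F(t)y$. Put
\[
L(t,y):=\rho(t)(A-w\cdot x)=a(t)-k(t)\cdot y,\qquad G:=L^+,
\]
where $a=\rho(A-w\cdot m)$ and $k=\rho F^\top w\ne0$, and let $\Lambda:=\max|k|$. With $Y^{t,y}_s:=y+Y_s-Y_t$, the value function is
\begin{equation}\label{eq:V}
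V(t,y):=\rho(t)\mathsf V(t,x)=\sup_{t\le\tau\le T}\E\big[G(\tau,Y^{t,y}_\tau)\big].
\end{equation}
Let $\cE:=[0,T)\times\R^d$. The stopping set is $\cD:=\{(t,y)\in\cE:V=G\}$ and the continuation set is $\cC:=\cE\setminus\cD$. For $S\subset\cE$, we write $S_t$ for its section at time $t$ and $|S_t|$ for the volume of that section. Closed sets and boundaries are taken relative to $\cE$.

The reward is continuous and has an integrable supremum. Hence $V(s,Y_s^{t,y})$ is its Snell envelope. It is a supermartingale, and a martingale up to the optimal time $\tau^*:=\inf\{s\ge t:(s,Y^{t,y}_s)\in\cD\}\wedge T$; see Peskir and Shiryaev (2006, Section 2).

Let $p(t,y;s,\cdot)$ be the density of $Y^{t,y}_s$, and write $P_{t,s}f(y):=\E[f(s,Y^{t,y}_s)]$. Define
\begin{equation}\label{eq:nu}
G^*(t,y):=\max_{t\le u\le T}G(u,y),\qquad \nu(\rmd t,\rmd y):=-\rmd_tG^*(t,y)\,\rmd y .
\end{equation}
In the original variables, $G^*=\max_{u\ge t}\rho(u)\big(A-\E[w\cdot X_u\mid X_t=x]\big)^+$. This function is continuous, non-increasing in $t$, and convex and $\Lambda$-Lipschitz in $y$. It is locally constant in $t$ where $G^*>G$. Thus $\nu$ is a non-negative Radon measure carried by $\{G^*=G\}$. To a Borel set $S\subset\cE$ we attach the candidate value
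\begin{equation}\label{eq:VS}
V^S(t,y):=P_{t,T}G(y)+\int_{S\cap\{s>t\}}p(t,y;s,z)\,\nu(\rmd s,\rmd z).
\end{equation}
Under (OU) we also have the premium rate
\[
H(t,y):=-\partial_tL(t,y)=\rho(t)\big\{\lambda(t)(A-w\cdot x)+w\cdot(\beta(t)-\theta(t)x)\big\}.
\]
It satisfies $|H(t,y)|\le h(t)(1+|y|)$ for an integrable $h$, and it gives the usual candidate
\begin{equation}\label{eq:US}
U^S(t,y):=P_{t,T}G(y)+\int_t^TP_{t,s}(H\Ind_S)(y)\,\rmd s.
\end{equation}

In the proofs we use $\tr Q$ as the clock. This function is continuous and strictly increasing, and \eqref{eq:V}--\eqref{eq:VS} are invariant under such a change of time. Under (OU) it is absolutely continuous with an almost everywhere positive derivative, so its inverse is absolutely continuous too. Then (OU), \eqref{eq:US}, null sets, and the sign of $H$ are also preserved. We may therefore assume that $\tr Q(t)=t$.

With this clock $Q$ is Lipschitz, and $q:=Q'$ satisfies $0\le q\le I$ and $\tr q=1$ almost everywhere. Under (OU), $q$ is positive definite almost everywhere. Set
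\[
\cA f:=\tfrac12\tr\big(q(t)D_y^2f\big),\qquad \LL f:=\partial_tf+\cA f .
\]
For continuous $f$ these are distributions on $(0,T)\times\R^d$, which is meaningful because $q$ does not depend on $y$. If $f$ also has polynomial growth and $\zeta$ is a test function, then
\begin{equation}\label{eq:gen}
\langle\LL f,\zeta\rangle=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\iint\zeta(t,y)\big(P_{t,t+\varepsilon}f(y)-f(t,y)\big)\,\rmd y\,\rmd t .
\end{equation}
To check this, move the Gaussian convolution onto $\zeta$, expand $\zeta$ to second order, and use $(Q(t)-Q(t-\varepsilon))/\varepsilon\to q(t)$ almost everywhere.

Finally, $f_\delta$ denotes the convolution of $f$, in $y$ only, with a smooth radial probability density supported in $\{|y|\le\delta\}$. This operation commutes with $\cA$ and $\LL$.

\section{Regularities of the stopping set and the value function}\label{sec:reg}

We first describe $V$ and identify $\LL V$, and then turn to the candidates $U^S$. Three technical lemmas, whose proofs do not depend on the propositions, close the section.

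\begin{proposition}[Shape of $V$ and of the stopping set]\label{pr:shape}\ \\
The function $V$ is continuous, strictly decreasing in $t$, and convex and $\Lambda$-Lipschitz in $y$. It satisfies $\LL V\le0$, with equality on $\cC$. The set $\cD$ is closed and has convex sections, and $V=G^*=L>0$ on $\cD$.
\end{proposition}

\begin{proof}
Convexity and the Lipschitz bound pass from $G$ to $V$ through \eqref{eq:V}. Let $t<u$. The function $V(u,\cdot)$ is non-negative and unbounded, so it is not affine. Since $Y_u-Y_t$ has full support, the supermartingale property and Jensen's inequality give
\[
V(t,y)\ge P_{t,u}V(y)>V(u,y).
\]
Replacing $\tau$ by $\tau\vee u$ in \eqref{eq:V}, and using $P_{t,u}V(y)\le V(u,y)+\Lambda\sqrt{u-t}$, we get
\[
V(t,y)-V(u,y)\le\Lambda\sqrt{u-t}+\E\sup_{t\le s\le u}\big|G(s,Y_s^{t,y})-G(u,Y_u^{t,y})\big| .
\]
The right side tends to zero with $u-t$, so $V$ is continuous and $\cD$ is closed. Strict monotonicity gives $V\ge G^*$ and $V>0$ on $\cE$. Hence $V=G^*=L>0$ on $\cD$, and $\cD_t=\{V(t,\cdot)-L(t,\cdot)\le0\}$ is convex.

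The inequality $\LL V\le0$ follows from \eqref{eq:gen}. On a compact subset of $\cC$, the martingale property, the Cauchy--Schwarz inequality, and Gaussian tail bounds give, uniformly,
\[
|P_{t,t+\varepsilon}V(y)-V(t,y)|\le C\,\PP(\tau^*<t+\varepsilon)^{1/2}=o(\varepsilon).
\]
So $\LL V=0$ on $\cC$.
\end{proof}

Smooth fit is normally used to exclude a local-time term on $\partial\cD$. The next estimate does so with no information on how $\cD_t$ varies with $t$.

\begin{proposition}[Energy estimate]\label{pr:energy}\ \\
The distribution $\cA V$ belongs to $L^2_{\mathrm{loc}}((0,T)\times\R^d)$ and vanishes almost everywhere on $\cD$.
\end{proposition}

\begin{proof}
Fix a test function $\zeta\ge0$. Let $g$ and $\tilde g$ be the mollifications in time of $V_\delta$ and $\cA V_\delta$. By Proposition \ref{pr:shape}, we have $-\partial_tg\ge\tilde g\ge0$, $\Delta g\ge0$, and $|\nabla g|\le\Lambda$ near the support of $\zeta$. Integration by parts gives
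\[
\iint\zeta\,\tilde g\,\Delta g\le-\iint\zeta\,\partial_tg\,\Delta g
=-\frac12\iint\partial_t\zeta\,|\nabla g|^2+\iint\partial_tg\,\nabla\zeta\cdot\nabla g .
\]
Since $g$ is monotone in $t$, the integral of $|\partial_tg|$ over the support of $\zeta$ is controlled by a local bound on $V$. So the right side is at most a constant $C_\zeta$ that does not depend on either mollification.

Remove the mollification in time. Convexity and $0\le q\le I$ give $\Delta V_\delta\ge2\cA V_\delta\ge0$, and therefore $2\iint\zeta(\cA V_\delta)^2\le C_\zeta$. It follows that $\cA V\in L^2_{\mathrm{loc}}$ and that $\cA V_\delta=(\cA V)_\delta\to\cA V$ in $L^2_{\mathrm{loc}}$.

If $y$ is interior to $\cD_t$, then $V(t,\cdot)$ is affine near $y$, so $\cA V_\delta(t,y)=0$ for small $\delta$. The boundary of the convex set $\cD_t$ has zero volume, and the second claim follows.
\end{proof}

\begin{proposition}[The premium measure]\label{pr:measure}\ \\
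We have $-\LL V=\Ind_\cD\,\nu$. If $a$ and $k$ have bounded variation, this measure equals $-\Ind_\cD\,\rmd_tL(t,y)\,\rmd y$.
\end{proposition}

\begin{proof}
The measure $-\LL V=-\partial_tV-\cA V$ is carried by $\cD$. By Proposition \ref{pr:energy}, it equals $-\Ind_\cD\,\rmd_tV(t,y)\,\rmd y$.

If a continuous function $f$ of bounded variation vanishes on a closed set $Z\subset[0,T]$, then $\Ind_Z\,\rmd f=0$. Indeed, for $s<t$ in $Z$, the measure $\rmd f$ gives zero mass to $[s,t]$ and to each component of $[s,t]\setminus Z$, and hence to $[s,t]\cap Z$.

Fix $y$ and apply this to $Z=\{t:V(t,y)=L(t,y)\}$. The choice $f=(V-G^*)(\cdot,y)$ gives the first claim, and $f=(V-L)(\cdot,y)$ gives the second.
\end{proof}

For a general set $S$, the function $U^S$ need not be convex. Value matching makes it so. The reason is that, at each time, $\nabla U^S$ takes a single value on $S_t$, while the slopes of a convex envelope off its contact set form a null set. A small tilt separates the two.

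\begin{proposition}[Value matching forces convexity]\label{pr:convex}\ \\
Assume \textup{(OU)}. Let $S\subset\cE$ be a Borel set such that $H\ge0$ almost everywhere on $S$ and $U^S=L$ on $S$. Then $U^S(t,\cdot)$ is convex for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
Write $U=U^S$. By Lemma \ref{lm:pot}, $U$ is continuous with linear growth. The sign of $H$ gives $P_{t,u}U\le U(t,\cdot)$ for $t<u$. The function $\psi(t,y):=1+|y|^2+T-t$ satisfies $P_{t,u}\psi=\psi(t,\cdot)$. Fix $\varepsilon>0$ and put
\[
f:=U+\varepsilon\psi,\qquad \hat f(t,\xi):=\max_y\{\xi\cdot y-f(t,y)\},\qquad \Gamma(t,y):=\max_\xi\{\xi\cdot y-\hat f(t,\xi)\}.
\]
Then $\Gamma(t,\cdot)$ is the largest convex minorant of $f(t,\cdot)$. These three functions grow quadratically from above and from below, uniformly in $t$. Hence $\hat f$ and $\Gamma$ are jointly continuous. Also $\Gamma(T,\cdot)=f(T,\cdot)$, because $G(T,\cdot)$ is convex.

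The function $P_{t,u}\Gamma$ is convex and lies below $P_{t,u}f\le f(t,\cdot)$. So $P_{t,u}\Gamma\le\Gamma(t,\cdot)$, and \eqref{eq:gen} gives $\LL\Gamma\le0$.

Let $\cN_t$ be the set where the convex function $\hat f(t,\cdot)$ is not differentiable. It has zero volume, and $\{(t,\xi):\xi\in\cN_t\}$ is Borel. Writing $\partial$ for the subdifferential in the space variable, we claim that
\begin{equation}\label{eq:null}
\Gamma(t,y)<f(t,y)\quad\Longrightarrow\quad\partial\Gamma(t,y)\subset\cN_t .
\end{equation}
Indeed, if $\xi\in\partial\Gamma(t,y)$, then $y\in\partial\hat f(t,\xi)$ and $\hat f(t,\xi)=\xi\cdot y-\Gamma(t,y)>\xi\cdot y-f(t,y)$. A maximizer in the definition of $\hat f(t,\xi)$ is therefore a second element of $\partial\hat f(t,\xi)$.

By Fubini's theorem, almost every $e\in\R^d$ satisfies $-k(t)-e\notin\cN_t$ for almost every $t$. Take such an $e$ with $|e|<\varepsilon$, and let
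\[
\phi(t,y):=U(t,y)-\Gamma(t,y)-e\cdot y .
\]
Then $\LL\phi\ge-H\Ind_S$, and $Z:=\{\phi\ge0\}$ is compact. On $Z$ we have $f-\Gamma\ge\varepsilon\psi+e\cdot y>0$. Hence $Z$ does not meet $\{t=T\}$, and $\partial\Gamma(t,Z_t)\subset\cN_t$ by \eqref{eq:null}. The image of a compact set under the subdifferential of a finite convex function is compact. So $\partial\Gamma(t,Z_t)$ is at positive distance from $-k(t)-e$ for almost every $t$.

For almost every $t$, Lemma \ref{lm:pot} gives $U(t,\cdot)\in W^{1,2}_{\mathrm{loc}}$. The gradient of a Sobolev function vanishes almost everywhere on its zero set, so $\nabla U=-k(t)$ almost everywhere on $S_t$. It follows that $|\nabla\phi|=|-k(t)-e-\nabla\Gamma|$ is essentially bounded away from zero on $S_t\cap Z_t$.

By Lemma \ref{lm:source}, every component of $\{\phi>0\}$ meets $\{t=T\}$. There is therefore no such component, and $\phi\le0$. Letting $e\to0$ gives $U\le\Gamma\le U+\varepsilon\psi$. As $\varepsilon$ is arbitrary, $U(t,\cdot)$ is a limit of convex functions.
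\end{proof}

We now prove the three lemmas. Linear growth always means growth in $y$, uniformly in $t$.

\begin{lemma}[Regularity of the candidates]\label{lm:pot}\ \\
Let $S\subset\cE$ be Borel. Then $V^S$ is continuous on $[0,T]\times\R^d$, has linear growth, equals $G$ at time $T$, and satisfies $\LL V^S=-\Ind_S\nu$. Under \textup{(OU)} the same holds for $U^S$, with $\LL U^S=-H\Ind_S$, and $U^S(t,\cdot)\in W^{1,2}_{\mathrm{loc}}(\R^d)$ for almost every $t$.
\end{lemma}

\begin{proof}
Fix $(t,y)$, and put $\Sigma(s):=Q(s)-Q(t)$ and $M(s):=D_y^2P_{t,s}G^*(y)\ge0$. We have $\partial_sp=\frac12\tr(q(s)D_y^2p)$. For $t<u<v\le T$, integration by parts in $s$ gives
\[
\int_{(u,v]\times\R^d}p\,\rmd\nu=P_{t,u}G^*(y)-P_{t,v}G^*(y)+\frac12\int_u^v\tr\big(q(s)M(s)\big)\,\rmd s .
\]
If $\xi$ is a standard normal vector, then $M\Sigma^{1/2}=\E[\nabla G^*(s,y+\Sigma^{1/2}\xi)\,\xi^\top]$, and this matrix has operator norm at most $\Lambda$. Thus $M^2\le\Lambda^2\Sigma^{-1}$. The matrix square root is monotone, so $M\le\Lambda\Sigma^{-1/2}$ and
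\[
\tfrac12\tr(qM)\le\tfrac\Lambda2\tr\big(q\Sigma^{-1/2}\big)=\Lambda\frac{\rmd}{\rmd s}\tr\big(\Sigma^{1/2}\big).
\]
Now let $u\downarrow t$. Jensen's inequality and $\tr(\Sigma(v)^{1/2})\le\sqrt{d(v-t)}$ give
\begin{equation}\label{eq:kato}
\int_{(t,v]\times\R^d}p\,\rmd\nu\le G^*(t,y)-G^*(v,y)+\Lambda\sqrt{d(v-t)} .
\end{equation}
Taking $v=T$ proves linear growth.

Insert in the integral in \eqref{eq:VS} a continuous cut-off that vanishes for $s-t\le\varepsilon$ and equals one for $s-t\ge2\varepsilon$. The result is continuous by dominated convergence, since the spatial marginal of $\nu$ is at most $G^*(0,z)\,\rmd z$. By \eqref{eq:kato} it converges to $V^S$ locally uniformly, so $V^S$ is continuous.

The European term in \eqref{eq:VS} is annihilated by $\LL$, by \eqref{eq:gen}. For a test function $\zeta$,
\[
\int_0^s\!\!\int p(t,y;s,z)\,(-\partial_t+\cA)\zeta(t,y)\,\rmd y\,\rmd t=-\zeta(s,z),
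\]
so Fubini's theorem gives $\LL V^S=-\Ind_S\nu$.

The same proof applies to $U=U^S$, with the bound $|H|\le h(t)(1+|y|)$ in place of \eqref{eq:kato}. Moreover,
\[
\LL(U_\delta^2)=q\nabla U_\delta\cdot\nabla U_\delta-2U_\delta\,(H\Ind_S)_\delta .
\]
Testing against $\zeta\ge0$ bounds $\iint\zeta\,q\nabla U_\delta\cdot\nabla U_\delta$ uniformly in $\delta$. Apply Fatou's lemma in $t$ and recall that $q(t)$ is positive definite. For almost every $t$ and every ball, $\nabla U_\delta(t,\cdot)$ is then bounded in $L^2$ of that ball along a sequence $\delta\to0$. This proves the last claim.
\end{proof}

\begin{lemma}[Maximum principle]\label{lm:max}\ \\
Let $f$ be continuous on $[0,T]\times\R^d$ with linear growth. If $f(T,\cdot)\le0$ and $\LL f\ge0$ on $\{f>0\}$, then $f\le0$.
\end{lemma}

\begin{proof}
Let $\chi:=|y|^2+2(T-t)$, so that $\LL\chi=-1$. If the claim fails, then $f-\varepsilon\chi$ has a maximum $2\eta>0$ for some $\varepsilon>0$. For small $\delta$, the function $g:=f_\delta-\varepsilon\chi$ attains its maximum at a point $(t_0,y_0)$ in a fixed compact set, and $f(t_0,y_0)\ge\eta$. So $t_0<T$ and, if $\delta$ is small enough, $f>0$ within distance $2\delta$ of this point. Thus $\LL g\ge\varepsilon$ near $(t_0,y_0)$.

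The matrix $D_y^2g$ is jointly continuous and is non-positive at $(t_0,y_0)$. Hence $\partial_tg\ge\varepsilon/2$ near that point. Then $g(\cdot,y_0)$ is strictly increasing just after $t_0$, which contradicts maximality.
\end{proof}

The last lemma allows a source of either sign, provided the gradient stays away from zero where the source acts.

\begin{lemma}[Maximum principle with a source]\label{lm:source}\ \\
Assume \textup{(OU)}, and let $S\subset\cE$ be Borel. Let $\phi$ be continuous on $[t_0,t_1]\times\R^d$, where $0\le t_0<t_1\le T$. Suppose that $\LL\phi\ge-|H|\Ind_S$ and that $\phi(t,\cdot)\in W^{1,2}_{\mathrm{loc}}$ for almost every $t$. Let $\Omega$ be a bounded connected component of $\{\phi>0\}$ such that
\[
g(t):=\operatorname*{ess\,inf}_{y\in S_t\cap\Omega_t}|\nabla\phi(t,y)|\in(0,\infty]\quad\text{for almost every }t.
\]
Then $\Omega$ meets $\{t=t_1\}$.
\end{lemma}

\begin{proof}
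Suppose that it does not. Take $0<\varepsilon<\sup_\Omega\phi$, and put $z:=(\phi-\varepsilon)^+\Ind_\Omega$ and $\tilde z:=(\phi_\delta-\varepsilon)^+\Ind_\Omega$. The function $\phi$ vanishes on the boundary of $\Omega$ relative to the strip. So, for small $\delta$, both $z$ and $\tilde z$ are continuous and supported in a fixed compact subset of $\Omega$. In particular they vanish at time $t_1$.

For each $y$, the function $\phi_\delta(\cdot,y)$ is continuous and of bounded variation, with
\[
\rmd_t\phi_\delta\ge-\big(\cA\phi_\delta+(|H|\Ind_S)_\delta\big)\,\rmd t .
\]
Multiply by $\tilde z^{N-1}$, where $N\ge3$, and integrate. The chain rule in time and integration by parts in space give
\[
\frac1N\int\tilde z^N(t,y)\,\rmd y\le\int_t^{t_1}\!\!\int\Big(\tilde z^{N-1}(|H|\Ind_S)_\delta-\frac{N-1}2\,\tilde z^{N-2}\,q\nabla\phi_\delta\cdot\nabla\phi_\delta\Big)\rmd y\,\rmd s .
\]
Let $\delta\to0$. We use dominated convergence for the source term. For the gradient term we use Fatou's lemma, since $\nabla\phi_\delta\to\nabla\phi$ almost everywhere, and we keep only its part on $S$. With $I_N(t):=\int z^N(t,y)\,\rmd y$, this gives
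\[
I_N(t)\le N\int_t^{t_1}h_N(s)\int z^{N-1}\,\rmd y\,\rmd s,\qquad
h_N:=\Big(\bar h-\frac{(N-1)\,q_{\min}\,g^2}{2\max z}\Big)^+ .
\]
Here $q_{\min}(s)$ is the least eigenvalue of $q(s)$, and $\bar h(s)$ is an integrable bound for $|H(s,\cdot)|$ on $\Omega_s$.

Let $v$ be the volume of a ball that contains all the sections of $\Omega$. For $\eta>0$, H\"older's inequality gives
\[
I_N(t)\le J(t):=\eta+Nv^{1/N}\int_t^{t_1}h_N\,I_N^{1-1/N}\,\rmd s .
\]
Hence $-(J^{1/N})'\le v^{1/N}h_N$. Integrating and letting $\eta\to0$, we obtain
\[
\|z(t,\cdot)\|_{L^N}\le v^{1/N}\int_{t_0}^{t_1}h_N(s)\,\rmd s .
\]
As $N\to\infty$, we have $h_N\to0$ almost everywhere and $h_N\le\bar h$. So $z=0$, contrary to the choice of $\varepsilon$.
\end{proof}

\section{The value formula and the free-boundary equation}\label{sec:main}

We begin with the result that needs only (GM).

\begin{theorem}[Value formula for continuous data]\label{th:GM}\ \\
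Under \textup{(GM)}, and with $\nu$ as in \eqref{eq:nu},
\begin{equation}\label{eq:value}
V(t,y)=\E\big[G(T,Y_T^{t,y})\big]+\int_{\cD\cap\{s>t\}}p(t,y;s,z)\,\nu(\rmd s,\rmd z)
\end{equation}
for all $(t,y)\in[0,T]\times\R^d$. If $a$ and $k$ have bounded variation, $\nu$ may be replaced in \eqref{eq:value} by $-\rmd_sL(s,z)\,\rmd z$. Moreover, $\cD$ is the only Borel set $S\subset\cE$ such that
\begin{equation}\label{eq:fixed}
S=\{(t,y)\in\cE:V^S(t,y)\le G(t,y)\}.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{pr:measure} and Lemma \ref{lm:pot}, the function $V-V^\cD$ is continuous with linear growth, vanishes at time $T$, and is annihilated by $\LL$. Lemma \ref{lm:max} gives $V=V^\cD$. This is \eqref{eq:value}, and it shows that $\cD$ solves \eqref{eq:fixed}. The form for data of bounded variation also follows from Proposition \ref{pr:measure}.

For uniqueness we use the following verification principle. If $U$ is continuous with linear growth and $U(T,\cdot)=G(T,\cdot)$, then
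\begin{equation}\label{eq:verif}
U\ge G,\quad\LL U\le0,\quad\LL U=0\text{ on }\{U>G\}\qquad\Longrightarrow\qquad U=V .
\end{equation}
This is Lemma \ref{lm:max} applied to $V-U$ and to $U-V$, since $\{V>U\}\subset\cC$ and $\{U>V\}\subset\{U>G\}$.

Let $S$ solve \eqref{eq:fixed}, and put $O:=\{G^*>V^S\}$. Every point of $O$ at which $G^*=G$ belongs to $S$. Since $\nu$ is carried by $\{G^*=G\}$, we have $\Ind_S\nu=\nu$ on $O$. By the convexity of $G^*$,
\[
\LL(G^*-V^S)=-\nu+\cA G^*+\nu\ge0\quad\text{on }O .
\]
Lemma \ref{lm:max} gives $V^S\ge G^*\ge G$. Thus $S=\{V^S=G\}\cap\cE$, and \eqref{eq:verif} yields $V^S=V$. Hence $S=\cD$.
\end{proof}

Equation \eqref{eq:fixed} involves $V^S$ at every point. Under (OU), the boundary is enough at every date where the candidate has positive volume. Call $S\subset\cE$ \emph{admissible} if it is closed, $L\ge0$ on $S$, and $H\ge0$ almost everywhere on $S$.

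\begin{theorem}[Free-boundary equation]\label{th:OU}\ \\
Under \textup{(OU)}, we have $V=U^\cD$, and $\cD$ is the only admissible set $S$ such that
\begin{align}
U^S(t,y)&=L(t,y)\quad\text{for all }(t,y)\in\partial S,\label{eq:match}\\
U^S(t,y)&>L(t,y)\quad\text{for all }(t,y)\in\cE\setminus S\text{ with }|S_t|=0.\label{eq:empty}
\end{align}
\end{theorem}

\begin{proof}
Proposition \ref{pr:measure} gives $H\Ind_\cD\,\rmd t\,\rmd y=\Ind_\cD\nu\ge0$. With Proposition \ref{pr:shape} and Theorem \ref{th:GM}, this shows that $\cD$ is admissible and $U^\cD=V$. So $\cD$ satisfies \eqref{eq:match} and \eqref{eq:empty}. Now let $S$ be any admissible solution, and write $U=U^S$.

\emph{Step 1: $U=L$ on $S$.} Let $f:=(U-L)\Ind_S$ on $\cE$, and set $f(T,\cdot):=0$. This function is continuous on $\cE$ by \eqref{eq:match}. It is also continuous at time $T$. Indeed, if $(T,y)$ is a limit of points of $S$, then $L(T,y)\ge0$, so $U(T,y)=L(T,y)$. The set $\{f\ne0\}$ lies in the interior of $S$, where $\LL f=-H+H=0$. Lemma \ref{lm:max}, applied to $f$ and $-f$, gives $f=0$. This step does not use the sign of $H$.

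\emph{Step 2: $U=V$.} By Proposition \ref{pr:convex}, the function $(U-L)(t,\cdot)$ is convex. If $|S_t|>0$, it vanishes on a set of positive volume. Its gradient then vanishes at some point of that set, so the function is non-negative. If $|S_t|=0$, it is non-negative by \eqref{eq:empty} and Step 1. Also $U\ge0$ by \eqref{eq:US}, so $U\ge G$. Now \eqref{eq:verif} gives $U=V$, and hence $S\subset\cD$.

\emph{Step 3: $S=\cD$.} If $|S_t|=0$, then \eqref{eq:empty} gives $\cD_t\subset S_t$. Suppose that $|S_t|>0$ and $S_t\ne\cD_t$. The convex set $\cD_t$ is then the closure of its interior, so it has an interior point $y_0\notin S_t$. Choose $r>0$ such that the ball $B$ with center $y_0$ and radius $4r$ lies in $\cD_t$, and $[t,t+r]\times B\subset\cE\setminus S$.

For $|y-y_0|<r$ and $|e|<r$, consider the non-negative process
\[
V(s,Y_s^{t,y}+e)+V(s,Y_s^{t,y}-e)-2V(s,Y_s^{t,y}),\qquad t\le s\le t+r,
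\]
stopped when $|Y_s-Y_t|=r$. It starts at zero. It is a martingale, because $V=U^S$ and none of the three paths enters $S$. So it vanishes identically.

A centered Gaussian measure on the space of continuous paths charges every ball around the zero path. By continuity, $V(s,y+e)+V(s,y-e)=2V(s,y)$ for all such $s$, $y$, and $e$. Therefore $\cA V=0$ on $(t,t+r)\times\{|y-y_0|<r\}$, and so $\partial_tV=\LL V=0$ there. This contradicts the strict monotonicity in Proposition \ref{pr:shape}.
\end{proof}

Condition \eqref{eq:empty} is vacuous if all the sections of $S$ have positive volume. It cannot be dropped in general, since the empty set always satisfies \eqref{eq:match}. Note also that $\partial S$ is the whole topological boundary. If $S$ lies under a curve that jumps, it includes the vertical segments at the jumps.

We now return to the price variable, and assume (OU) with $d=1$ and $w=1$. Given $X_t=x$, the variable $X_u$ is normal with mean and variance
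\[
\mu=e^{-\int_t^u\theta}x+\int_t^ue^{-\int_r^u\theta}\beta(r)\,\rmd r,\qquad
v^2=\int_t^ue^{-2\int_r^u\theta}\sigma^2(r)\,\rmd r .
\]
Let $\Phi$ be the standard normal distribution function. Following Azze et al.\ (2022), define
\begin{align*}
K(c_1,c_2,t,x,u,z)&:=e^{-\int_t^u\lambda}\,\E\big[(c_1-c_2X_u)\Ind(X_u\le z)\mid X_t=x\big]\\
&\phantom{:}=e^{-\int_t^u\lambda}\Big\{(c_1-c_2\mu)\,\Phi\Big(\frac{z-\mu}v\Big)+c_2v\,\Phi'\Big(\frac{z-\mu}v\Big)\Big\},
\end{align*}
and put $\Pi(t,x,u,z):=K(\lambda(u)A+\beta(u),\lambda(u)+\theta(u),t,x,u,z)$. By Proposition \ref{pr:shape}, the prices at which exercise is optimal at time $t<T$ form a closed interval with endpoints $-\infty\le\underline b(t)\le b(t)<A$. We set both endpoints to $-\infty$ if the interval is empty.

\begin{theorem}[The scalar Volterra equation]\label{th:1d}\ \\
Assume \textup{(OU)} with $d=1$ and $w=1$. Then
\begin{equation}\label{eq:value1}
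\mathsf V(t,x)=K(A,1,t,x,T,A)+\int_t^T\big\{\Pi(t,x,u,b(u))-\Pi(t,x,u,\underline b(u))\big\}\,\rmd u .
\end{equation}
Suppose also that $\theta+\lambda\ge0$ almost everywhere. Then $\underline b\equiv-\infty$, and $c=b$ satisfies
\begin{equation}\label{eq:volterra}
c(t)=A-K(A,1,t,c(t),T,A)-\int_t^T\Pi(t,c(t),u,c(u))\,\rmd u
\end{equation}
at every $t<T$ with $b(t)>-\infty$. Conversely, if a continuous function $c:[0,T)\to(-\infty,A]$ satisfies \eqref{eq:volterra} for all $t<T$, then $c=b$.
\end{theorem}

\begin{proof}
Formula \eqref{eq:value1} is the identity $V=U^\cD$. If $\theta+\lambda\ge0$, then $k(t)=\exp(-\int_0^t(\theta+\lambda))$ is positive and non-increasing. By \eqref{eq:V}, the function $V(t,\cdot)$ is $k(t)$-Lipschitz, so $V-L$ is non-decreasing in $y$. Thus $\underline b\equiv-\infty$, and \eqref{eq:volterra} follows by taking $x=b(t)$ in \eqref{eq:value1}.

For the converse, let $S:=\{(t,y)\in\cE:m(t)+F(t)y\le c(t)\}$ and $U:=U^S$. The set $S$ is closed, $L\ge0$ on $S$, condition \eqref{eq:match} holds, and \eqref{eq:empty} is vacuous. By Theorem \ref{th:OU}, it suffices to show that $H\ge0$ almost everywhere on $S$. Step 1 of its proof already gives $U=L$ on $S$.

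Since $L$ and $H$ are affine in $y$, we have $U-L=P_{t,T}L^--\int_t^TP_{t,s}(H\Ind_{\cE\setminus S})\,\rmd s$. Dominated convergence in this identity and in \eqref{eq:US} gives, uniformly in $t$,
\begin{equation}\label{eq:asym}
U=o(|y|)\ \text{ as }y\to+\infty,\qquad U-L=o(|y|)\ \text{ as }y\to-\infty .
\end{equation}

We first show that $U\ge L$. Fix $u<T$ and $\kappa>k(u)$, and consider $\phi:=U+\kappa y$ on $[u,T]\times\R$. Its slope on $S$ is $\kappa-k(t)>0$, and $\phi(T,\cdot)$ is increasing. By \eqref{eq:asym}, $\phi\to\pm\infty$ uniformly as $y\to\pm\infty$. Suppose that $\phi(u,y_1)>z>\phi(u,y_2)$ for some $y_1<y_2$ and $z\in\R$.

The component of $\{\phi>z\}$ containing $(u,y_1)$ reaches time $T$. If it is bounded, this is Lemma \ref{lm:source}. Otherwise it contains a set $[u,T]\times(M,\infty)$. In the same way, the component of $\{\phi<z\}$ containing $(u,y_2)$ reaches time $T$. We obtain disjoint paths in the strip from $(u,y_i)$ to points $(T,y_i')$, $i=1,2$, with $y_1<y_2$ and $y_1'>y_2'$. Such paths must cross, which is a contradiction.

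So $\phi(u,\cdot)$ is non-decreasing. Letting $\kappa\downarrow k(u)$ shows that $(U-L)(u,\cdot)$ is non-decreasing. It vanishes on the half-line $S_u$, and hence it is non-negative.

Next fix $0<u\le T$ and $\eta\in(0,1)$, and consider $\phi(t,y):=\eta L(u,y)-U(t,y)$ on $[0,u]\times\R$. Its slope on $S$ is $k(t)-\eta k(u)>0$, and $\{\phi>0\}$ is bounded by \eqref{eq:asym}. By Lemma \ref{lm:source},
\[
\eta L(u,\cdot)\le U(u,\cdot)\quad\Longrightarrow\quad\eta L(u,\cdot)\le U(t,\cdot)\ \text{ for all }t\le u .
\]
Taking $u=T$ and $\eta\downarrow0$ gives $U\ge0$. Thus $U\ge L^+$, and the premise holds for every $u$. Letting $\eta\uparrow1$ gives $L(u,y)\le U(t,y)$ for $t\le u$. For $(t,y)\in S$, this says that $L(u,y)\le L(t,y)$ for all $u\ge t$. Hence $H\ge0$ on $S_t$ whenever $a$ and $k$ are differentiable at $t$.
\end{proof}

\begin{remark}[The smooth case]
Take $\beta=\theta\alpha$ and $\sigma=1$, with $\theta,\alpha\in C^1$, $\theta>0$, and constant $\lambda\ge0$. Azze et al.\ (2022) show that $b$ is then finite and continuous. Theorem \ref{th:1d} therefore gives their Theorem 1, with bounded variation removed from the uniqueness class. We do not claim that $b$ is finite or continuous under (OU) alone.
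\end{remark}

\begin{remark}[Other convex gains]
Formula \eqref{eq:value} and the uniqueness for \eqref{eq:fixed} extend to any continuous gain $G$ that is convex and uniformly Lipschitz in $y$. Let $g:=\frac12\tr(qD^2G)$, computed with the almost everywhere defined Hessian, and replace $\nu$ by $\tilde\nu:=(\nu-g\,\rmd t\,\rmd y)^+$.

The value function is still continuous, convex, Lipschitz, and non-increasing in $t$, and the proof that $\cA V\in L^2_{\mathrm{loc}}$ is unchanged. By Alexandrov's theorem, the Hessians of two convex functions agree almost everywhere on the set where the functions agree. So $\cA V=g$ almost everywhere on $\cD$, and the proof of Proposition \ref{pr:measure}, with $Z=\{t:V(t,y)=G(t,y)\}$, gives $-\LL V=\Ind_\cD\tilde\nu$. Lemma \ref{lm:pot} applies because $\tilde\nu\le\nu$. The uniqueness proof applies because $\nu-\tilde\nu\le g\Ind_{\{G=G^*\}}\,\rmd t\,\rmd y\le\cA G^*$.
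\end{remark}

\section{Examples}\label{sec:ex}

In both examples $d=w=\rho=1$ and $X_t=m(t)+W_t$, so that $L(t,y)=A-m(t)-y$.

The first shows that \eqref{eq:value} cannot in general be written as an integral over $\cD$ with respect to $\rmd s\,\rmd z$. Take for $m$ a fixed typical Brownian path, so that $X$ is not a semimartingale. Since $G^*=L>0$ on $\cD$, exercise can occur only at times in $\{t:m(t)=\min_{[t,T]}m\}$. This set has Lebesgue measure zero, and hence so does $\cD$. But $\min m<m(T)$, and
\[
V(0,y)-P_{0,T}G(y)\ge G^*(0,y)-P_{0,T}G(y)\longrightarrow m(T)-\min m>0\quad\text{as }y\to-\infty .
\]
The premium is thus positive, and all of it accrues on a null set of dates.

The second example concerns continuous $m$ of bounded variation. By Theorem \ref{th:GM}, the identity $V=U^\cD$ remains true if $H\,\rmd s$ is replaced by $\rmd m(s)$ in \eqref{eq:US}. Equation \eqref{eq:volterra} becomes
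\begin{equation}\label{eq:stieltjes}
A-c(t)=\E\big[(A-X_T)^+\mid X_t=c(t)\big]+\int_t^T\PP\big(X_u\le c(u)\mid X_t=c(t)\big)\,\rmd m(u).
\end{equation}
If $m$ is absolutely continuous, Theorem \ref{th:1d} identifies any continuous solution $c\le A$ as the exercise boundary. Absolute continuity cannot be dropped.

\begin{proposition}[A spurious solution]\label{pr:counter}\ \\
Let $A=0$ and $T=1$. There are continuous functions $m$ and $c$ of bounded variation on $[0,1]$ such that $c(t)<A$ and \eqref{eq:stieltjes} hold for all $t<1$, but $c$ is not the exercise boundary.
\end{proposition}

\begin{proof}
We use the time to maturity $r=1-t$. Let $\xi_1,\xi_2,\dots$ be independent fair bits, and put $R:=255\sum_{n\ge1}\xi_n256^{-n}$. Define $\gamma(r):=-\PP(R\le r)$. This function is continuous and non-increasing, and it is negative for $r>0$.

By the Borel--Cantelli lemma, almost surely for all large $n$, one of $\xi_{n+1},\dots,\xi_{2n}$ is zero. For such $n$ and $256^{-n}\le s<256^{-n+1}$,
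\[
\gamma(R)-\gamma(R+s)\ge\sum_{j>n}(1-\xi_j)2^{-j}\ge2^{-2n}\ge s^{1/4}/4 .
\]
Start an independent Brownian motion $B$ at time $R$ from $\gamma(R)$, and let $R':=\inf\{r>R:B_r\le\gamma(r)\}$. By the law of the iterated logarithm, $R'>R$ almost surely.

Let $\pi_0$ and $\pi_1$ be the laws of $R$ and $R'$, restricted to $[0,1]$. Let $\tau_z$ be the first time at which $z+W$ meets $\gamma$, and put $\pi_2:=\int_0^\infty\PP(\tau_z\in\cdot)\,\rmd z$ on $[0,1]$. This measure is finite because $\gamma\le0$. The measure $\pi_0$ has no atoms. Neither have $\pi_1$ and $\pi_2$, since Brownian motion has a density at each fixed time after it starts.

For a finite signed measure $\pi$, write
\[
J\pi(r,y):=\int_0^r\Phi\Big(\frac{y-\gamma(s)}{\sqrt{r-s}}\Big)\,\pi(\rmd s).
\]
The strong Markov property at $R'$ and at $\tau_z$ gives
\begin{align*}
N_0(r,y)&:=J(\pi_0-\pi_1)(r,y)=\PP(R<r<R',\ B_r\le y),\\
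N_1(r,y)&:=\E[(y+W_r)^+]-J\pi_2(r,y)=\int_0^\infty\PP(\tau_z>r,\ z+W_r\le y)\,\rmd z .
\end{align*}
Both functions vanish for $y\le\gamma(r)$. Since $R<R'$ and $R<1$ almost surely, we have $N_0(r_0,y_0)>0$ for some $r_0\in(0,1)$ and $y_0\in\R$. Choose $M>N_1(r_0,y_0)/N_0(r_0,y_0)$, and set
\[
\pi:=\pi_2+M(\pi_0-\pi_1),\qquad m(t):=-\pi([0,1-t]),\qquad c(t):=m(t)+\gamma(1-t).
\]
The functions $m$ and $c$ are continuous and of bounded variation. From $R<R'$ we get $m\le0$, so $c(t)<0$ for $t<1$.

The region under $c$ is $S=\{(t,y)\in\cE:y\le\gamma(1-t)\}$, and
\[
(U^S-L)(1-r,y)=\E[(y+W_r)^+]-J\pi(r,y)=N_1(r,y)-MN_0(r,y).
\]
This vanishes at $y=\gamma(r)$, which is \eqref{eq:stieltjes}. It is negative at $(r_0,y_0)$, whereas $U^\cD=V\ge L$. Hence $S\ne\cD$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The two halves of the classical theorem need different hypotheses. The value formula holds under (GM), where the data are only continuous. Identifying the exercise region from its boundary is more delicate. We proved it under (OU) for admissible sets, with the side condition \eqref{eq:empty}. Proposition \ref{pr:counter} shows that the scalar version fails for singular drifts, even within the class of curves used by Azze et al.\ (2022).

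Some cases remain outside these results. We do not know whether Theorem \ref{th:OU} holds for degenerate noise, or for singular drifts when the sign condition on the premium is kept. Assumption (GM) excludes processes pinned at maturity. We have not studied numerical schemes for the equations.

\end{document}
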